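# Postselected hypothesis testing with local measurements: orthogonal states with arbitrarily small error exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regula, Lami and Wilde showed that when inconclusive outcomes may be discarded, the error exponents for testing two quantum states are their Hilbert projective and Thompson distances. In particular, states with different supports can be told apart without error. We ask how much of this survives when the states are bipartite and the measurement is local. For every $d\ge 10$ with $d\equiv 2 \pmod 8$, we construct two orthogonal states with one local dimension equal to $d$ and the other exponential in $d$. For every number of copies, their postselected errors under LOCC, separable or PPT measurements are exactly those of two coins with heads probabilities $\frac12(1\pm\sqrt{8/d})$. Conversely, for any two finite-dimensional bipartite states with smaller local dimension $d$, postselected local measurements on one copy retain at least a fraction $1/(1+\sqrt{2d+2})$ of the Helstrom bias. Hence, when the larger local dimension is unrestricted, the least postselected exponent of an orthogonal pair is $\Theta(d^{-1/2})$, and postselection lowers the data hiding ratio from $d$ to $\Theta(\sqrt d)$. The construction also gives perfectly distinguishable channels whose postselected exponents are of order $d^{-1/2}$ under parallel strategies without a quantum reference system.

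## I. Introduction

### A. Background

In postselected hypothesis testing, an experimenter may decline to answer, and only the answered trials count towards the error. Regula, Lami and Wilde [1] solved this problem for unrestricted measurements. The asymmetric exponent is $D_{\max}(\rho\|\sigma)+D_{\max}(\sigma\|\rho)$, and the symmetric exponent is the larger of the two summands. Both are attained without measuring different copies jointly, and both are infinite whenever the supports differ. Later work has quantified the cost in conclusive probability [2] and connected the task with entanglement distillation [3].

It is natural to hope for more. If joint measurements across copies are unnecessary, perhaps joint measurements across the parts of a bipartite system are also largely unnecessary. Without postselection this is false, because of *data hiding* [4]: orthogonal states can be almost indistinguishable by local operations and classical communication (LOCC). The largest ratio between the global and the LOCC bias is of the order of the smaller local dimension $d$ [5, 6], and Li recently showed that it equals $d$ [7].

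Postselection, however, defeats the standard hiding schemes completely. If one of two orthogonal states has a product vector in its support, then projecting onto that vector identifies the state with no error. This applies to the symmetric and antisymmetric Werner states, and to the separable orthogonal hiding states of [8].

The many-copy results that we know of are one-sided or qualitative.

- Exponential lower bounds on the local error are known for several orthogonal pairs [9, 10], and some pairs cannot be discriminated unambiguously with any number of copies [11–13]. These arguments prevent the error-free identification of *one* of the two states. For each pair tabulated in [10], one of the two Stein exponents is infinite.
- Cubitt, Chen and Harrow [14] found complementary subspaces whose tensor powers are all unextendible. For such a pair the postselected LOCC error never vanishes, but their algebraic argument gives no rate.
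- Concentration of measure, as in [15], controls product measurements on one copy of a random subspace. It does not control arbitrary tensor powers.

To our knowledge, no orthogonal pair was known to have a finite postselected exponent under LOCC. For measurements with positive partial transpose (PPT), no orthogonal pair was known to keep a non-zero postselected error for all numbers of copies.

### B. Setting

All systems are finite dimensional, and logarithms are natural. Alice and Bob share $n$ copies of either $\rho$ or $\sigma$ on $AB$, and each may act jointly on all of their own systems. We write $\Gamma$ for transposition on Bob's side. We consider the measurement classes

$$
\mathrm{LO}\subseteq\mathrm{LOCC}\subseteq\mathrm{SEP}\subseteq\mathrm{PPT}.
$$

In LO, the parties measure independently and the answer is a function of their two outcomes. In SEP and PPT, every effect is separable or PPT, respectively.

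A measurement $\{M_1,M_2,M_?\}$ answers "$\rho$", answers "$\sigma$", or abstains. For a class $\mathbb M$, the conditional errors of [1] become

$$
\overline\beta^{\,\mathbb M}_\varepsilon(\rho,\sigma)=\inf\left\{\frac{\operatorname{Tr}M_1\sigma}{\operatorname{Tr}(M_1+M_2)\sigma}\ \middle|\ \frac{\operatorname{Tr}M_2\rho}{\operatorname{Tr}(M_1+M_2)\rho}\le\varepsilon\right\},
$$

$$
\overline p^{\,\mathbb M}_{\rm err}(\rho,\sigma\,|\,p,q)=\inf\frac{p\operatorname{Tr}M_2\rho+q\operatorname{Tr}M_1\sigma}{\operatorname{Tr}(M_1+M_2)(p\rho+q\sigma)} .
$$

The infima run over measurements in $\mathbb M$ with non-zero denominators. Throughout, $\varepsilon\in(0,1)$ and $p=1-q\in(0,1)$. The exponential decay rates of these errors for $\rho^{\otimes n}$ and $\sigma^{\otimes n}$ are denoted $E^{\mathbb M}_{\rm asym}$ and $E^{\mathbb M}_{\rm sym}$. We call $1-2\overline p^{\,\mathbb M}_{\rm err}$ the *postselected bias*. The conventional bias of an unrestricted measurement is the Helstrom bias $\|p\rho-q\sigma\|_1$.

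### C. Results

**Orthogonal states with small exponents.** Let $d\ge10$ with $d\equiv2\pmod 8$, and put

$$
\lambda=\frac{1+\sqrt{8/d}}{1-\sqrt{8/d}}.
$$

In Section III we construct orthogonal states $\rho_+,\rho_-$, with Alice's dimension $d$ and Bob's exponential in $d$, such that

$$
\lambda^{-n}\operatorname{Tr}M\rho_-^{\otimes n}\le \operatorname{Tr}M\rho_+^{\otimes n}\le\lambda^{n}\operatorname{Tr}M\rho_-^{\otimes n}
$$

for every $n$ and every PPT operator $M$. Product vectors attain both bounds. Thus $E^{\mathbb M}_{\rm asym}=2\log\lambda$ and $E^{\mathbb M}_{\rm sym}=\log\lambda$ for all four classes (Theorem 4), while the unrestricted error is zero with one copy.

A statement of this kind cannot be deduced from a single-copy bound. We give a non-orthogonal pair with the same single-copy errors and zero error for two copies (Proposition 5).

**Optimality.** In Section IV we prove that any two states with smaller local dimension $d$ satisfy

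$$
1-2\overline p^{\,\rm LO}_{\rm err}(\rho,\sigma\,|\,p,q)\ \ge\ \frac{\|p\rho-q\sigma\|_1}{1+\sqrt{2d+2}} .
$$

For orthogonal states the right-hand side can be replaced by $1/\sqrt{d+1}$ (Theorem 7). Among orthogonal pairs with the same smaller local dimension, the exponents of $\rho_\pm$ are therefore the least possible up to a factor $2\sqrt2+o(1)$.

**Channels.** The optimal channel strategy of [1] uses a maximally entangled input. In Section V we show that the reference system cannot be dispensed with. Without it, parallel strategies for two perfectly distinguishable channels of input dimension $d$ can have exponents of order $d^{-1/2}$, and no smaller order is possible (Corollary 9).

## II. Postselection with restricted measurements

### A. One-shot discrimination error

Let $\mathcal C_{\mathbb M}$ be the cone of separable operators if $\mathbb M\in\{\mathrm{LO},\mathrm{LOCC},\mathrm{SEP}\}$. Let $\mathcal C_{\rm PPT}=\{M: M\ge0,\ M^\Gamma\ge0\}$. Define

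$$
\mu_{\mathbb M}(\rho\|\sigma)=\inf\{\mu\ge0 : \operatorname{Tr}M\rho\le\mu\operatorname{Tr}M\sigma\ \text{ for all } M\in\mathcal C_{\mathbb M}\}\in[1,\infty],
$$

and

$$
\Omega_{\mathbb M}(\rho\|\sigma)=\mu_{\mathbb M}(\rho\|\sigma)\,\mu_{\mathbb M}(\sigma\|\rho),\qquad
\Xi_{\mathbb M}(p\rho\|q\sigma)=\max\Big\{\tfrac pq\,\mu_{\mathbb M}(\rho\|\sigma),\ \tfrac qp\,\mu_{\mathbb M}(\sigma\|\rho)\Big\}.
$$

Hilbert metrics for such cones appear in [16], and $\log\mu_{\mathbb M}$ is the restricted max-relative entropy studied in [17, 18]. The next lemma is a direct adaptation of the one-shot formulas of [1].

**Lemma 1.** For all states $\rho,\sigma$ and each of the four classes,

$$
\overline\beta^{\,\mathbb M}_\varepsilon(\rho,\sigma)=\Big(\frac{\varepsilon}{1-\varepsilon}\,\Omega_{\mathbb M}(\rho\|\sigma)+1\Big)^{-1},\qquad
\overline p^{\,\mathbb M}_{\rm err}(\rho,\sigma\,|\,p,q)=\big(\Xi_{\mathbb M}(p\rho\|q\sigma)+1\big)^{-1}.
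$$

**Proof.** The effects of a measurement in $\mathbb M$ lie in $\mathcal C_{\mathbb M}$. Conversely, any $M_1,M_2\in\mathcal C_{\mathbb M}$ can be implemented up to a common positive factor, which does not affect the errors. For PPT, rescale until $\mathbb 1-M_1-M_2$ is PPT. In the separable case, write $M_i=\sum_jP_{ij}\otimes Q_{ij}$ with $P_{ij},Q_{ij}\ge0$. For small $t>0$, Alice completes $\{tP_{ij}\}$ to a POVM and Bob completes $\{tQ_{ij}\}$ to a POVM. Answering $i$ exactly when both obtain the same label $(i,j)$ implements $t^2M_i$ in LO.

We may therefore optimise over all $M_1,M_2\in\mathcal C_{\mathbb M}$. If $\Omega_{\mathbb M}$ is finite and the type I constraint holds, then

$$
\operatorname{Tr}M_2\sigma\le\mu_{\mathbb M}(\sigma\|\rho)\operatorname{Tr}M_2\rho\le\mu_{\mathbb M}(\sigma\|\rho)\frac{\varepsilon}{1-\varepsilon}\operatorname{Tr}M_1\rho\le\frac{\varepsilon}{1-\varepsilon}\,\Omega_{\mathbb M}\operatorname{Tr}M_1\sigma .
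$$

Similarly, $p\operatorname{Tr}M_1\rho+q\operatorname{Tr}M_2\sigma\le\Xi_{\mathbb M}\,(q\operatorname{Tr}M_1\sigma+p\operatorname{Tr}M_2\rho)$. These give the lower bounds on both errors.

For the upper bounds, choose $M_1,M_2$ whose likelihood ratios approach $\mu_{\mathbb M}(\rho\|\sigma)$ and $\mu_{\mathbb M}(\sigma\|\rho)$. Adding small multiples of $\mathbb 1$ makes all traces positive. In the asymmetric case, rescale $M_2$ so that the constraint is tight. In the symmetric case, keep the better operator and set the other to zero. ∎

### B. Asymptotic error exponents

Products of operators in $\mathcal C_{\mathbb M}$ remain in the corresponding many-copy cone, so $\mu_{\mathbb M}(\rho^{\otimes n}\|\sigma^{\otimes n})$ is supermultiplicative in $n$. By Fekete's lemma, the limit

$$
m(\rho\|\sigma)=\lim_{n\to\infty}\frac1n\log\mu_{\mathbb M}(\rho^{\otimes n}\|\sigma^{\otimes n})
$$

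exists in $[0,\infty]$ and is at least $\log\mu_{\mathbb M}(\rho\|\sigma)$. Lemma 1 identifies $E^{\mathbb M}_{\rm asym}$ with the sum of $m(\rho\|\sigma)$ and $m(\sigma\|\rho)$, and $E^{\mathbb M}_{\rm sym}$ with their maximum. In particular,

$$
2E^{\mathbb M}_{\rm sym}\ge E^{\mathbb M}_{\rm asym}\ge\log\Omega_{\mathbb M}(\rho\|\sigma). \tag{1}
$$

Upper bounds are harder. The additivity argument of [1] needs the cone that orders the states to be closed under tensor products. The cones dual to $\mathcal C_{\mathbb M}$ are not.

## III. Orthogonal states with small error exponents

We will use the following fact about Hermitian operators:

$$
-Y\le X\le Y\quad\Longrightarrow\quad -Y^{\otimes n}\le X^{\otimes n}\le Y^{\otimes n}. \tag{2}
$$

It follows by induction from the identity

$$
2(Y_1\otimes Y_2\pm X_1\otimes X_2)=(Y_1+X_1)\otimes(Y_2\pm X_2)+(Y_1-X_1)\otimes(Y_2\mp X_2).
$$

A PPT operator respects such inequalities both before and after partial transposition. Chains that alternate between the two kinds of inequality underlie the theory of exact PPT entanglement cost [19, 20]. Our task is to close such a chain into a cycle that passes through two orthogonal states and loses only a factor close to one at each step.

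### A. Partial transposition as entrywise multiplication

Write $s\circ G$ for the entrywise product of two matrices, and use a bar for entrywise complex conjugation.

**Lemma 2.** Let $(U_i)_{i\in I}$ be finitely many unitaries on $B$ with $U_iU_j=\bar s_{ij}U_jU_i$ for some phases $s_{ij}$. For a matrix $G$ on $A=\mathbb C^I$, put

$$
\Lambda(G)=\sum_{i,j}G_{ij}\,|i\rangle\langle j|\otimes U_iU_j^\dagger,\qquad
\Lambda'(G)=\sum_{i,j}G_{ij}\,|i\rangle\langle j|\otimes U_i^T\bar U_j .
$$

Then $\Lambda$ and $\Lambda'$ are unital $*$-homomorphisms, and $\Lambda(G)^\Gamma=\Lambda'(s\circ G)$.

**Proof.** The two maps conjugate $G\otimes\mathbb 1$ by the unitaries $\sum_i|i\rangle\langle i|\otimes U_i$ and $\sum_i|i\rangle\langle i|\otimes U_i^T$, respectively. The commutation relation gives $U_jU_i^\dagger=\bar s_{ij}U_i^\dagger U_j$. Hence $(U_iU_j^\dagger)^T=\overline{U_jU_i^\dagger}=s_{ij}U_i^T\bar U_j$. ∎

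Fix $k\ge5$ with $k\equiv1\pmod4$, and set

$$
\eta=\frac1{\sqrt k}<\frac12,\qquad \omega=e^{2\pi i/k},\qquad I=\{0,1\}\times\mathbb Z_k .
$$

Let $\mathsf X|z\rangle=|z+1\rangle$ and $\mathsf Z|z\rangle=\omega^z|z\rangle$ on $\mathbb C^k$, so that $\mathsf Z^a\mathsf X^b=\omega^{ab}\mathsf X^b\mathsf Z^a$. Let $(\gamma_x)_{x\in\mathbb Z_k}$ be pairwise anticommuting Hermitian unitaries on $(k-1)/2$ qubits, as given by the Jordan–Wigner construction. Define

$$
U_{(0,x)}=\mathsf Z^{x^2}\otimes\mathsf Z\otimes\mathsf Z^{x}\otimes\gamma_x\otimes\mathbb 1,\qquad
U_{(1,y)}=\mathsf X\otimes\mathsf X^{y^2}\otimes\mathsf X^{-2y}\otimes\mathbb 1\otimes\gamma_y .
$$

The local dimensions are then $d=2k$ and $d_B=k^32^{k-1}$. The hypothesis of Lemma 2 holds with the Hermitian matrix $s$ given by

$$
s_{ii}=1,\qquad s_{(c,x),(c,y)}=-1\quad(x\ne y),\qquad s_{(0,x),(1,y)}=\omega^{-(x-y)^2}. \tag{3}
$$

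The operators $\gamma_x$, and $\gamma_x\gamma_y$ for $x\neq y$, are traceless. Hence $\operatorname{Tr}U_iU_j^\dagger=0$ for $i\ne j$.

### B. Construction of the states

On $\mathbb C^k$, let $\Pi$ be the rank-one projector with all entries $1/k$, and let

$$
H_{xy}=\eta\,\omega^{(x-y)^2}.
$$

Since $k$ is odd, $H$ is unitary. Gauss's formula $\sum_{x\in\mathbb Z_k}\omega^{x^2}=\sqrt k$, valid for all positive $k\equiv1\pmod 4$ [21], gives $H\Pi=\Pi H=\Pi$. The same identities hold for $\bar H$. Thus $H'=\bar H-2\Pi$ is also unitary and commutes with $\Pi$. For $\nu=\pm$, define

$$
K_\nu=\begin{pmatrix}\mathbb 1&\nu H\\ \nu H^\dagger&\mathbb 1\end{pmatrix},\qquad
K'_\nu=\begin{pmatrix}\mathbb 1&\nu H'\\ \nu H'^\dagger&\mathbb 1\end{pmatrix}.
$$

The matrices $K_\pm/2$ are complementary orthogonal projectors, and so are $K'_\pm/2$.

For $t=\pm\eta$, define

$$
T_t=\frac{1-2t}{1-t}(\mathbb 1-\Pi)+\frac{1+2t}{t}\,\Pi,\qquad
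T'_t=2\cdot\mathbb 1-T_t=\frac1{1-t}(\mathbb 1-\Pi)-\frac1t\,\Pi .
$$

We use the same symbols for $\mathbb 1_2\otimes T_t$ and $\mathbb 1_2\otimes T'_t$, which commute with $K_\nu$ and $K'_\nu$. It is useful to rewrite

$$
T_t=\frac{1-2t}{1-t}\,\mathbb 1+\frac{1}{t(1-t)}\,\Pi. \tag{4}
$$

As $t^2=1/k$, every diagonal entry of $T_t$ equals $1$.

The two states and two auxiliary Hermitian operators are

$$
\rho_\nu=\frac{\Lambda(K_\nu T_\eta)}{d\,d_B},\qquad \tau_\nu=\frac{\Lambda(K_\nu T_{-\eta})}{d\,d_B}. \tag{5}
$$

Because $\eta<1/2$, we have $T_\eta>0$, and so $\rho_\nu\ge0$. The unit diagonal and the orthogonality of the $U_i$ give $\operatorname{Tr}_B\rho_\nu=\mathbb 1/d$, so $\rho_\nu$ is a state. Finally, $K_+K_-=0$ gives $\rho_+\rho_-=0$.

**Lemma 3.** Let $\lambda_1=\dfrac{1+\eta}{1-\eta}$ and $\lambda_2=\dfrac{(1+2\eta)(1-\eta)}{(1-2\eta)(1+\eta)}$. For $\nu=\pm$,

$$
-\lambda_1\tau_{-\nu}^\Gamma\le\rho_\nu^\Gamma\le\lambda_1\tau_{-\nu}^\Gamma,\qquad
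-\lambda_2\rho_{\nu}\le\tau_\nu\le\lambda_2\rho_{\nu}.
$$

**Proof.** We first show that

$$
s\circ(K_\nu T_t)=K'_{\nu\operatorname{sgn}t}\,T'_t . \tag{6}
$$

Both sides are Hermitian, so it suffices to compare the diagonal blocks and the upper right block.

In a diagonal block, $s$ preserves the diagonal and negates all other entries. Since $T_t$ has unit diagonal, it is sent to $2\cdot\mathbb 1-T_t=T_t'$.

In the upper right block, (3) shows that $s$ has entries $\bar H_{xy}/\eta$. It therefore sends $H$ to $\Pi/\eta$ and $\Pi$ to $\eta\bar H$. By (4), it sends $HT_t=\frac{1-2t}{1-t}H+\frac1{t(1-t)}\Pi$ to

$$
\frac{1-2t}{\eta(1-t)}\,\Pi+\frac{\eta}{t(1-t)}\,\bar H
=\operatorname{sgn}t\left(\frac1{1-t}\,\bar H(\mathbb 1-\Pi)+\frac1t\,\Pi\right)
=(\operatorname{sgn}t)\,H'T'_t .
$$

This proves (6). Lemma 2 now gives

$$
\rho_\nu^\Gamma=\frac{\Lambda'(K'_\nu T'_\eta)}{d\,d_B},\qquad
\tau_{-\nu}^\Gamma=\frac{\Lambda'(K'_\nu T'_{-\eta})}{d\,d_B}. \tag{7}
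$$

The same positive matrix $K_\nu'$ appears in both expressions. The eigenvalues of the remaining factors are as follows.

| | on $\mathbb 1-\Pi$ | on $\Pi$ |
|---|---|---|
| $T'_\eta$ | $1/(1-\eta)$ | $-1/\eta$ |
| $T'_{-\eta}$ | $1/(1+\eta)$ | $1/\eta$ |
| $T_{-\eta}$ | $(1+2\eta)/(1+\eta)$ | $-(1-2\eta)/\eta$ |
| $T_\eta$ | $(1-2\eta)/(1-\eta)$ | $(1+2\eta)/\eta$ |

Since $\lambda_1,\lambda_2\ge1$, we read off $|T'_\eta|\le\lambda_1T'_{-\eta}$ and $|T_{-\eta}|\le\lambda_2T_\eta$. Multiply these inequalities by the commuting positive matrices $K'_\nu$ and $K_\nu$, respectively, and apply $\Lambda'$ and $\Lambda$. The claim follows from (7) and (5). ∎

**Remark.** The range of $\Pi$ accounts for a fraction $O(\eta)$ of the trace of $T_t$, but for about half of its squared Hilbert–Schmidt norm. Reversing the sign on that range therefore costs little in trace while changing the operator substantially. Lemma 3 makes this reversal twice, once on each side of the partial transposition. By (6), the combined effect is to replace $K_\nu$ with $K_{-\nu}$.

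### C. Many-copy discrimination error

**Theorem 4.** Let $k\ge5$ with $k\equiv1\pmod4$, let $\rho_\pm$ be the orthogonal states (5) on $\mathbb C^{2k}\otimes\mathbb C^{k^32^{k-1}}$, and put

$$
\lambda=\frac{\sqrt k+2}{\sqrt k-2}.
$$

For every $n\ge1$ and every $\mathbb M\in\{\mathrm{LO},\mathrm{LOCC},\mathrm{SEP},\mathrm{PPT}\}$,

$$
\mu_{\mathbb M}(\rho_+^{\otimes n}\|\rho_-^{\otimes n})=\mu_{\mathbb M}(\rho_-^{\otimes n}\|\rho_+^{\otimes n})=\lambda^n .
$$

Consequently,

$$
\overline\beta^{\,\mathbb M}_\varepsilon(\rho_+^{\otimes n},\rho_-^{\otimes n})=\Big(\frac{\varepsilon}{1-\varepsilon}\lambda^{2n}+1\Big)^{-1},\qquad
\overline p^{\,\mathbb M}_{\rm err}(\rho_+^{\otimes n},\rho_-^{\otimes n}\,|\,p,q)=\Big(\max\Big\{\frac pq,\frac qp\Big\}\lambda^n+1\Big)^{-1},
$$

and $E^{\mathbb M}_{\rm asym}=2E^{\mathbb M}_{\rm sym}=2\log\lambda$.

**Proof.** Let $M$ be any PPT operator on $A^nB^n$. Using $M^\Gamma\ge0$ and then $M\ge0$, Lemma 3 and (2) give

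$$
\operatorname{Tr}M\rho_\nu^{\otimes n}
=\operatorname{Tr}M^\Gamma(\rho_\nu^\Gamma)^{\otimes n}
\le\lambda_1^n\operatorname{Tr}M^\Gamma(\tau_{-\nu}^\Gamma)^{\otimes n}
=\lambda_1^n\operatorname{Tr}M\tau_{-\nu}^{\otimes n}
\le(\lambda_1\lambda_2)^n\operatorname{Tr}M\rho_{-\nu}^{\otimes n}.
$$

Since $\lambda_1\lambda_2=(1+2\eta)/(1-2\eta)=\lambda$, this is the upper bound for all four classes.

For the lower bound, take $i=(0,0)$ and $j=(1,0)$. By (4),

$$
(K_\nu T_\eta)_{ij}=\nu\left(\frac{1-2\eta}{1-\eta}\,\eta+\frac{\eta^2}{\eta(1-\eta)}\right)=2\nu\eta .
$$

The unitary $U_iU_j^\dagger=\mathsf X^{-1}\otimes\mathsf Z\otimes\mathbb 1\otimes\gamma_0\otimes\gamma_0$ fixes some unit vector $\phi$. With $\psi_\pm=(|i\rangle\pm|j\rangle)/\sqrt2$, we obtain

$$
\langle\psi_\pm\otimes\phi|\,\rho_\nu\,|\psi_\pm\otimes\phi\rangle=\frac{1\pm2\nu\eta}{d\,d_B}. \tag{8}
$$

The tensor powers of these product vectors have likelihood ratios $\lambda^{\pm n}$. The error formulas follow from Lemma 1. ∎

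**Achievability.** On each copy, Bob tests for $\phi$ and Alice tests for $\psi_+$ and $\psi_-$. By (8), a successful trial is a toss of a coin with heads probability $\frac12(1\pm2\eta)$. The errors in Theorem 4 are exactly the postselected errors for these two coins. No PPT measurement across the copies improves on them.

**Remark.** The theorem also constrains conventional testing. A PPT test that accepts $\rho_\nu^{\otimes n}$ with probability at least $1-\varepsilon$ accepts $\rho_{-\nu}^{\otimes n}$ with probability at least $(1-\varepsilon)\lambda^{-n}$. Both PPT Stein exponents of this orthogonal pair are thus at most $\log\lambda$.

### D. Properties of the restricted errors

The multiplicativity in Theorem 4 is special to these states. In general it fails as badly as possible.

**Proposition 5.** With $\rho_\pm$ and $\lambda$ as in Theorem 4, give Alice an extra qubit and define the non-orthogonal states

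$$
\rho'_\nu=\tfrac12|0\rangle\langle0|\otimes\rho_\nu+\tfrac12|1\rangle\langle1|\otimes\bar\rho_+ .
$$

For each of the four classes, $\mu_{\mathbb M}(\rho'_\nu\|\rho'_{-\nu})=\lambda$ for $\nu=\pm$, whereas $\Omega_{\mathbb M}(\rho_+'^{\otimes2}\|\rho_-'^{\otimes2})=\infty$.

**Proof.** The diagonal blocks $\langle c|M|c\rangle$ of a PPT operator are PPT. Theorem 4 therefore bounds the single-copy ratios by $\lambda$, and the block $c=0$ attains this value.

With two copies, Alice projects her extra qubits onto $|01\rangle$. Each party then projects their two remaining systems onto the standard maximally entangled vector. This product event has probability $\operatorname{Tr}(\rho_\nu\rho_+)/(4d\,d_B)$, which is positive for $\nu=+$ and zero for $\nu=-$. ∎

The operators $\tau_\nu$ are supported on $\operatorname{supp}\rho_\nu$, are indefinite, and have positive partial transposes. Any orthogonal pair that resists PPT measurements must come with such operators.

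**Proposition 6.** Suppose that $\rho\sigma=0$ and that $\Omega_{\rm PPT}(\rho^{\otimes n}\|\sigma^{\otimes n})<\infty$ for every $n$. Then each of the two supports carries a non-zero Hermitian operator $X$ with $X^\Gamma\ge0$, and no such $X$ is positive semidefinite. In particular, neither state is PPT.

**Proof.** By symmetry, we consider $\operatorname{supp}\sigma$. If such an $X$ were positive semidefinite, it would be a PPT operator with $\operatorname{Tr}X\rho=0<\operatorname{Tr}X\sigma$, contrary to the hypothesis.

Suppose now that no such $X$ exists, and let $Q$ project onto $\ker\sigma$. Then $Q\xi^\Gamma\ne0$ for every state $\xi$ on $AB$. By compactness,

$$
g=\min_\xi\|Q\xi^\Gamma\|_2^2>0 .
$$

Let $F_\alpha$ run over the matrix units on $AB$. Using superscripts to label copies, put

$$
L_\alpha=\sum_{l=1}^n(F_\alpha Q)^{(l)},\qquad M=\sum_\alpha L_\alpha^\dagger L_\alpha\ge0 .
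$$

Then $\operatorname{Tr}M\sigma^{\otimes n}=0$. By Cauchy–Schwarz,

$$
\operatorname{Tr}M\rho^{\otimes n}\ge\sum_\alpha|\operatorname{Tr}L_\alpha\rho^{\otimes n}|^2=n^2\|Q\rho\|_2^2>0 .
$$

It remains to show that $M^\Gamma\ge0$ for large $n$, which contradicts the hypothesis.

We have $M=\sum_{l\ne m}G^{(lm)}+\sum_lR^{(l)}$, where $G=\sum_\alpha QF_\alpha^\dagger\otimes F_\alpha Q$ and $R$ do not depend on $n$. Moreover, $\operatorname{Tr}G^\Gamma(\xi\otimes\xi)=\|Q\xi^\Gamma\|_2^2\ge g$ for every state $\xi$.

Since $M^\Gamma$ is permutation invariant, its least eigenvalue equals $\operatorname{Tr}M^\Gamma\theta$ for some permutation-invariant state $\theta$. By the finite de Finetti theorem [22], the two-copy marginal of $\theta$ is within trace distance $c/n$ of a mixture of states $\xi\otimes\xi$, where $c$ depends only on $\dim AB$. Hence

$$
\operatorname{Tr}M^\Gamma\theta\ge n(n-1)g-O(n),
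$$

which is positive for large $n$. ∎

**Remark.** The criterion of Li, Wang and Duan [13] asks for an operator $Y\ge0$ on $\operatorname{supp}\rho$ with $Y^\Gamma>0$. Any $X$ as above on $\operatorname{supp}\sigma$ would satisfy $\operatorname{Tr}X^\Gamma Y^\Gamma=\operatorname{Tr}XY=0$, which is impossible. Every orthogonal pair covered by their criterion therefore has zero postselected PPT error for some finite number of copies.

## IV. Optimality

### A. A universal bound on the one-shot bias

**Theorem 7.** Let $\rho,\sigma$ be states on $AB$, and let $d=\min\{\dim A,\dim B\}$. For all priors, the postselected bias $\delta=1-2\overline p^{\,\rm LO}_{\rm err}(\rho,\sigma\,|\,p,q)$ satisfies

$$
\delta\ge\frac{\|p\rho-q\sigma\|_1}{1+\sqrt{2d+2}} . \tag{9}
$$

If $\rho\sigma=0$, then also

$$
\delta\ge\frac1{\sqrt{d+1}},\qquad\text{and}\qquad \log\Omega_{\rm LO}(\rho\|\sigma)\ge4\operatorname{artanh}\frac1{\sqrt{d+1}} . \tag{10}
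$$

Haar moments are a standard tool for bounding local distinguishability [5], and the centring of $W$ below also appears in [7]. What produces the square root here is that the fluctuations are weighted by the average state.

**Proof.** Assume that $\dim A=d$. We may also assume that $\Xi=\Xi_{\rm LO}(p\rho\|q\sigma)$ is finite, since otherwise there is nothing to prove. Put

$$
\Delta=p\rho-q\sigma,\qquad \Sigma=p\rho+q\sigma .
$$

For a unit vector $a\in A$ and an operator $X$ on $AB$, write $X_a=\langle a|X|a\rangle$, an operator on $B$. Lemma 1 gives $\delta=(\Xi-1)/(\Xi+1)$, so

$$
-\delta\,\Sigma_a\le\Delta_a\le\delta\,\Sigma_a\qquad\text{for every }a. \tag{11}
$$

Splitting a Hermitian operator $f$ on $B$ into positive and negative parts, we get

$$
\operatorname{Tr}f\Delta_a\le\delta\operatorname{Tr}|f|\Sigma_a . \tag{12}
$$

Below, $\mathbb E$ denotes the average over a uniformly random $a$. In particular, $\mathbb E\operatorname{Tr}\Sigma_a=1/d$.

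*General states.* Choose a Hermitian unitary $W$ with $\operatorname{Tr}W\Delta=\|\Delta\|_1$. Put $w=\frac1d\operatorname{Tr}_AW$ and $Y=W-\mathbb 1\otimes w$. Then

$$
\|w\|_\infty\le1,\qquad \|Y\|_\infty\le2,\qquad \operatorname{Tr}_AY=0,\qquad \operatorname{Tr}_AY^2=d(\mathbb 1-w^2)\le d\,\mathbb 1 .
$$

By (12),

$$
\operatorname{Tr}(\mathbb 1\otimes w)\Delta=d\,\mathbb E\operatorname{Tr}w\Delta_a\le\delta. \tag{13}
$$

Recall that $\mathbb E\,|a\rangle\langle a|^{\otimes r}$ is the sum of all $r!$ permutation operators divided by $d(d+1)\cdots(d+r-1)$. We use this for $r=2$ and $r=3$. The terms containing $\operatorname{Tr}_AY$ vanish, which leaves

$$
\mathbb E\,|a\rangle\langle a|\otimes Y_a=\frac{Y}{d(d+1)},\qquad
\mathbb E\,|a\rangle\langle a|\otimes Y_a^2=\frac{\mathbb 1\otimes\operatorname{Tr}_AY^2+Y^2+Z^{T_A}}{d(d+1)(d+2)}, \tag{14}
$$

where $Z=(Y^{T_A})^2\ge0$. Indeed, if $Y=\sum_{i,j}|i\rangle\langle j|\otimes Y_{ij}$, the three surviving permutations contribute $\delta_{uv}\sum_{i,j}Y_{ij}Y_{ji}$, $\sum_jY_{uj}Y_{jv}$ and $\sum_iY_{iv}Y_{ui}$ to the $(u,v)$ block.

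The map $X\mapsto(\operatorname{Tr}X)\mathbb 1-X^T$ is completely positive, with Kraus operators $|i\rangle\langle j|-|j\rangle\langle i|$ for $i<j$. Therefore

$$
Z^{T_A}\le\mathbb 1\otimes\operatorname{Tr}_AZ=\mathbb 1\otimes\operatorname{Tr}_AY^2\le d\,\mathbb 1 .
$$

The last numerator in (14) is thus at most $(2d+4)\mathbb 1$. Pairing with the state $\Sigma$ gives

$$
\mathbb E\operatorname{Tr}Y_a^2\Sigma_a\le\frac2{d(d+1)} .
$$

Now (14), (12) and Cauchy–Schwarz yield

$$
\operatorname{Tr}Y\Delta=d(d+1)\,\mathbb E\operatorname{Tr}Y_a\Delta_a
\le\delta\,d(d+1)\sqrt{\mathbb E\operatorname{Tr}\Sigma_a}\,\sqrt{\mathbb E\operatorname{Tr}Y_a^2\Sigma_a}
\le\delta\sqrt{2d+2}.
$$

Adding (13) proves (9).

*Orthogonal states.* By (11), $\operatorname{Tr}(\delta\Sigma_a-\Delta_a)(\delta\Sigma_a+\Delta_a)\ge0$, that is, $\|\Delta_a\|_2^2\le\delta^2\|\Sigma_a\|_2^2$. For Hermitian $X$, the second moment formula gives

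$$
d(d+1)\,\mathbb E\|X_a\|_2^2=\|X\|_2^2+\|\operatorname{Tr}_AX\|_2^2 .
$$

Also $\|\operatorname{Tr}_AX\|_2^2\le d\|X\|_2^2$. Averaging over $a$ therefore gives

$$
\|\Delta\|_2^2\le\delta^2(d+1)\|\Sigma\|_2^2 .
$$

Orthogonality implies $\|\Delta\|_2=\|\Sigma\|_2$, which proves the first bound in (10) for all priors.

For the second bound, choose the priors so that the two terms defining $\Xi$ are equal. Then $\Omega_{\rm LO}=\Xi^2$, and $\log\Xi=2\operatorname{artanh}\delta$. ∎

### B. The least exponent and the data hiding ratio

Consider states on $\mathbb C^d\otimes\mathbb C^{d'}$, where $d'\ge d$ is arbitrary. Let $e_{\mathbb M}(d)$ be the infimum of $E^{\mathbb M}_{\rm asym}$ over orthogonal pairs. Define the postselected data hiding ratio by

$$
\overline R_{\mathbb M}(d)=\sup_{p\rho\ne q\sigma}\frac{\|p\rho-q\sigma\|_1}{1-2\overline p^{\,\mathbb M}_{\rm err}(\rho,\sigma\,|\,p,q)} .
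$$

**Corollary 8.** For every $d\ge16$ and each of the four classes,

$$
4\operatorname{artanh}\frac1{\sqrt{d+1}}\le e_{\mathbb M}(d)\le4\operatorname{artanh}\sqrt{\frac8{d-7}},
$$

$$
\sqrt{\frac{d-7}8}\le\overline R_{\mathbb M}(d)\le1+\sqrt{2d+2}.
$$

The least symmetric exponent obeys the bounds for $e_{\mathbb M}(d)$ with $4$ replaced by $2$.

**Proof.** The lower bounds on the exponents and the upper bound on the ratio follow from Theorem 7 and (1).

For the other bounds, choose $k\equiv1\pmod4$ with $d-7\le2k\le d$, and embed Alice's system from Theorem 4 into $\mathbb C^d$. Local embeddings do not change $\mu_{\mathbb M}$. We have $\log\lambda=2\operatorname{artanh}(2/\sqrt k)$, and with equal priors the single-copy bias is $2/\sqrt k\le\sqrt{8/(d-7)}$. ∎

Without postselection, the corresponding ratio is exactly $d$ for LOCC, SEP and PPT [7]. Free postselection thus gains a square root in the worst case, and no more.

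## V. Quantum channel discrimination

Let $\mathcal M,\mathcal N:A\to B$ be channels with Choi states $J_{\mathcal M},J_{\mathcal N}$, and let $d=\dim A$. We call a parallel strategy *reference-free* if its reference system is classical. Such a strategy draws a label $c$ with probability $r_c$ and sends a state $\xi_c$ through $n$ uses of the channel. It then measures the outputs jointly with a POVM $\{M_{i|c}\}_i$. The state $\xi_c$ may be entangled across all $n$ inputs.

**Corollary 9.**

(i) For every $d\ge10$ with $d\equiv2\pmod8$, there are two channels with input dimension $d$, and output dimension exponential in $d$, that are perfectly distinguishable in one use with a maximally entangled input. Their optimal reference-free parallel errors are those of Theorem 4 for every $n$. In particular, their asymmetric exponent is $4\operatorname{artanh}\sqrt{8/d}$.

(ii) Any two channels with input dimension $d$ that are perfectly distinguishable in one use, with a quantum reference, have reference-free asymmetric exponent at least $4\operatorname{artanh}(1/\sqrt{d+1})$.

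**Proof.** In a reference-free strategy, outcome $i$ has probability $\operatorname{Tr}N_iJ^{\otimes n}$, where $J$ is the Choi state of the channel and

$$
N_i=d^n\sum_cr_c\,\xi_c^T\otimes M_{i|c}
$$

is separable. Conversely, any separable pair $N_i=\sum_jP_{ij}\otimes Q_{ij}$, $i=1,2$, arises up to a common factor. Draw $c=(i,j)$ with probability proportional to $\operatorname{Tr}P_{ij}$, send $P_{ij}^T/\operatorname{Tr}P_{ij}$, and answer $i$ on the effect $tQ_{ij}$ for a small fixed $t>0$. The reference-free errors are therefore the SEP errors for $J_{\mathcal M}^{\otimes n}$ and $J_{\mathcal N}^{\otimes n}$.

For (i), the identity $\operatorname{Tr}_B\rho_\pm=\mathbb 1/d$ shows that $\rho_\pm$ are Choi states. They are orthogonal, and Theorem 4 applies.

For (ii), take a pure input with a $d$-dimensional reference that produces orthogonal outputs $\rho,\sigma$. These are obtained from $J_{\mathcal M},J_{\mathcal N}$ by conjugating with the same operator on the reference. Such a conjugation maps separable tests to separable tests, so

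$$
\Omega_{\rm SEP}(J_{\mathcal M}\|J_{\mathcal N})\ge\Omega_{\rm SEP}(\rho\|\sigma).
$$

Now apply (10) and (1). ∎

## VI. Discussion

The strategies of [1] need no joint measurements across copies, but joint measurements within a bipartite copy remain essential. Without them, the exponent of an orthogonal pair can fall from infinity to order $d^{-1/2}$, where $d$ is the smaller local dimension. This is the worst possible order. In cryptographic terms, the states $\rho_\pm$ hide a bit even from parties who may discard all but an arbitrarily unlikely event. With equal priors and $n$ identical copies, their bias is $\tanh\big(n\operatorname{artanh}\sqrt{8/d}\big)\le n\sqrt{8/d}$.

This guarantee concerns identical copies and parties with no auxiliary entanglement. The proof of Proposition 5 shows that one known copy of $\bar\rho_+$ is enough to break it.

Three questions remain open. The constants in Corollary 8 do not match. The anticommuting operators make Bob's dimension exponential in Alice's, and we do not know whether orthogonal states can have exponents at most $\epsilon$ with both dimensions polynomial in $1/\epsilon$. Finally, our cycle passes through two orthogonal states. Hiding a longer message by this method would require a cycle through many.

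## References

[1] B. Regula, L. Lami and M. M. Wilde, *Postselected quantum hypothesis testing*, arXiv:2209.10550.

[2] K. Ji and B. Regula, *Beyond Hoeffding and Chernoff: Trading conclusiveness for advantages in quantum hypothesis testing*, arXiv:2510.07601.

[3] X. Shi, *Probabilistic entanglement distillation: Error exponents via postselected quantum hypothesis testing against separable states*, arXiv:2601.00383.

[4] D. P. DiVincenzo, D. W. Leung and B. M. Terhal, *Quantum data hiding*, IEEE Trans. Inf. Theory **48**, 580 (2002).

[5] W. Matthews, S. Wehner and A. Winter, *Distinguishability of quantum states under restricted families of measurements with an application to quantum data hiding*, Commun. Math. Phys. **291**, 813 (2009).

[6] L. Lami, C. Palazuelos and A. Winter, *Ultimate data hiding in quantum mechanics and beyond*, Commun. Math. Phys. **361**, 661 (2018).

[7] Z. Li, *On optimal quantum data hiding and maximal separable ball*, arXiv:2608.06308.

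[8] F. A. Mele and L. Lami, *Optimising quantum data hiding*, arXiv:2510.03538.

[9] W. Matthews and A. Winter, *On the Chernoff distance for asymptotic LOCC discrimination of bipartite quantum states*, Commun. Math. Phys. **285**, 161 (2009).

[10] H.-C. Cheng, A. Winter and N. Yu, *Discrimination of quantum states under locality constraints in the many-copy setting*, arXiv:2011.13063.

[11] S. Bandyopadhyay, *More nonlocality with less purity*, Phys. Rev. Lett. **106**, 210402 (2011).

[12] N. Yu, R. Duan and M. Ying, *Distinguishability of quantum states by positive operator-valued measures with positive partial transpose*, IEEE Trans. Inf. Theory **60**, 2069 (2014).

[13] Y. Li, X. Wang and R. Duan, *Indistinguishability of bipartite states by positive-partial-transpose operations in the many-copy scenario*, arXiv:1702.00231.

[14] T. S. Cubitt, J. Chen and A. W. Harrow, *Superactivation of the asymptotic zero-error classical capacity of a quantum channel*, IEEE Trans. Inf. Theory **57**, 8114 (2011).

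[15] P. Hayden, D. W. Leung and A. Winter, *Aspects of generic entanglement*, Commun. Math. Phys. **265**, 95 (2006).

[16] D. Reeb, M. J. Kastoryano and M. M. Wolf, *Hilbert's projective metric in quantum information theory*, J. Math. Phys. **52**, 082201 (2011).

[17] I. George and E. Chitambar, *Cone-restricted information theory*, arXiv:2206.04300.

[18] T. Rippchen, S. Sreekumar and M. Berta, *Locally-measured Rényi divergences*, arXiv:2405.05037.

[19] X. Wang and M. M. Wilde, *Cost of quantum entanglement simplified*, Phys. Rev. Lett. **125**, 040502 (2020).

[20] L. Lami, F. A. Mele and B. Regula, *Computable entanglement cost under positive partial transpose operations*, Phys. Rev. Lett. **134**, 090202 (2025).

[21] B. C. Berndt, R. J. Evans and K. S. Williams, *Gauss and Jacobi Sums* (Wiley, 1998), Chapter 1.

[22] M. Christandl, R. König, G. Mitchison and R. Renner, *One-and-a-half quantum de Finetti theorems*, Commun. Math. Phys. **273**, 473 (2007).
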